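# Exact Watermark Certificates for Mollifier Smoothing in Every ℓp Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Mollifier smoothing (Ren et al., 2023) protects a neural network watermark against $\ell_p$ attacks by convolving the classifier with a density proportional to $e^{-\|w\|_p/\sigma}$ on the $d$-dimensional parameter space. Its guarantee is a Lipschitz bound and a certified radius $\sigma m/2$ at margin $m$. This paper replaces the Lipschitz bound by the exact modulus of continuity, for every $p$, every dimension, every attack budget and every mollifier that decreases with the $\ell_p$ norm. The worst attack moves one parameter when $p<2$ and moves all parameters equally when $p\ge2$. The proof finds the translation that minimizes the overlap of two $\ell_p$ balls, a finite-shift counterpart of a theorem of Barthe and Naor. For the original mollifier we then determine the optimal certified radius up to universal constants, for all $p$, $d$ and $m$. At fixed finite $p$ and fixed margin it exceeds the original radius by a factor of order $d^{\min(1/2,\,1-1/p)}$. For $2\le p<\infty$ we also find its exact leading constant.

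## 1. Introduction

A backdoor watermark lets the owner of a neural network prove ownership through the network's predictions on a trigger set. An adversary tries to erase it by changing the parameters. A watermark certificate rules this out for all changes within a given norm.

Bansal et al. (2022) obtained $\ell_2$ certificates by applying Gaussian smoothing (Cohen et al., 2019) to the parameters. Ren et al. (2023) covered every $\ell_p$ norm with the kernel $e^{-\|w\|_p/\sigma}$. Their argument bounds the directional derivative of the norm by 1 at every point. For $1<p<\infty$ and large $d$, this derivative is typically much smaller.

A tight certificate requires the worst attack direction, which is a nonconvex optimization problem over the $\ell_p$ sphere. Earlier work solved it for $p\in\{1,2,\infty\}$, using product structure, rotational symmetry or cubical level sets (Teng et al., 2019; Yang et al., 2020; Zhang et al., 2020). For other $p$, the projection theorem of Barthe and Naor (2002) settles infinitesimal attacks. We know of no earlier solution for attacks of finite size.

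We find the attack that changes a smoothed score the most, for every $p$ and every budget (Theorems 2 and 3). For $p<2$ the proof compares how fast chords of the $\ell_p$ ball grow. For $p\ge2$ it maps the bisector of two balls onto a hyperplane and exchanges two coordinates.

We then turn to the radius within which the predicted class cannot change. We determine it exactly for uniform smoothing on the $\ell_p$ ball (Theorem 4). For the kernel of Ren et al. we determine it up to universal constants in every regime (Theorem 5), and up to a factor $1+o(1)$ for $2\le p<\infty$ (Theorem 6).

Proofs are in Appendix A.1 and limitations are in Appendix A.2.

## 2. Background and Problem Statement

### 2.1. Smoothing for Certified Watermarks

Fix a trigger input. A base classifier is a measurable map $f$ from parameters $w\in\mathbb R^d$ to probability vectors over the classes. Given a probability density $\psi$, the smooth classifier is $g=f*\psi$. Let $p_A$ and $p_B$ be the two largest entries of $g(w)$. Their difference $m=p_A-p_B$ is the *margin*. We also smooth bounded scalar functions, such as the accuracy on the trigger set.

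The *exponential mollifier* is the density $\psi_\sigma(x)\propto e^{-\|x\|_p/\sigma}$.

**Theorem 1** (Ren et al., 2023, Theorems 4 and 5). *Let $\psi=\psi_\sigma$. If $|f|\le M$, then $|g(w+\delta)-g(w)|\le M\|\delta\|_p/\sigma$. A prediction with margin $m$ is unchanged when $\|\delta\|_p<\sigma m/2$.*

Here $p_A$ and $p_B$ are scores of $g$, as in their proof.

**Definition 1** (Optimal radius). For $0<m<1$, let $r^*(m)$ be the infimum of $\|\delta\|_p$ over all $f,w,\delta$ with the following property: the top class of $g(w)$ has margin at least $m$, and another class scores at least as high as it at $w+\delta$.

Thus $r^*(m)$ is the largest radius that can be certified from the margin.

### 2.2. Radial Mollifiers

Let $B$ be the unit ball of $\ell_p^d$ and let $1/p+1/q=1$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

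**Definition 2** (Radial mollifier). A radial mollifier is a probability density $\psi$ that is a nonincreasing function of $\|x\|_p$. We write $Z$ for a random vector with density $\psi$, and put

$$T(v)=\tfrac12\int|\psi(x-v)-\psi(x)|\,dx=1-\int\min\{\psi(x-v),\psi(x)\}\,dx .$$

This class includes the exponential mollifier, generalized Gaussian densities of shape $p$, radially decreasing bump functions and uniform densities on $\ell_p$ balls.

**Lemma 1** (Standard facts).

1. *(Prékopa, 1973) Marginals of log-concave functions are log-concave. In particular, the volume of the section $\{\langle u,x\rangle=s\}$ of a bounded symmetric convex set is nonincreasing in $|s|$.*
2. *(Schechtman & Zinn, 1990) Let $p<\infty$, and let $Y_1,\dots,Y_d$ be independent with density $e^{-|y|^p}/(2\Gamma(1+1/p))$. Then $|Y_i|^p\sim\mathrm{Gamma}(1/p)$, and $N=\|Y\|_p^p\sim\mathrm{Gamma}(d/p)$ is independent of $Y/\|Y\|_p$. If $R\sim\mathrm{Gamma}(d)$ is independent of $Y$, then $\sigma RY/\|Y\|_p$ has density $\psi_\sigma$.*
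3. *(Goldstein, 2010) Let $\xi_i$ be independent and centered, with total variance $s^2>0$. The Wasserstein-1 distance from $\sum\xi_i$ to $\mathcal N(0,s^2)$ is at most $C\sum\mathbb E|\xi_i|^3/s^2$.*

We use signed powers $x^{\langle a\rangle}=\operatorname{sgn}(x)|x|^a$ and set $X_i=Y_i^{\langle p-1\rangle}$.

Our problem is to find the largest value of $|g(w+\delta)-g(w)|$ at each attack budget, and to determine $r^*(m)$.

## 3. Worst-Case Attacks on Mollifier Smoothing

Every radial mollifier is a mixture of uniform densities on balls, so the problem is geometric. Theorem 2 solves it for one ball. Theorem 3 transfers the solution to all radial mollifiers, and Corollary 1 extracts the Lipschitz constant. Define

$$\theta_*=\begin{cases}(1,0,\dots,0),&1\le p<2,\\ d^{-1/p}(1,\dots,1),&2\le p\le\infty,\end{cases}\qquad\omega(r)=T(r\theta_*).$$

**Theorem 2.** *For all $d\ge1$, $1\le p\le\infty$ and $v\in\mathbb R^d$,*

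$$\operatorname{vol}\big(B\cap(B+v)\big)\ \ge\ \operatorname{vol}\big(B\cap(B+\|v\|_p\theta_*)\big).$$

*For $2\le p<\infty$, the left side is a Schur-convex function of $(|v_1|^p,\dots,|v_d|^p)$.*

**Theorem 3** (Main theorem). *For every radial mollifier, every $1\le p\le\infty$, every $d\ge1$ and every $r\ge0$,*

$$\max_{|f|\le M,\ \|\delta\|_p\le r}|g(w+\delta)-g(w)|=2M\,\omega(r).$$

*The maximum is attained at $\delta=r\theta_*$, and*

$$\omega(r)=\begin{cases}\mathbb P(|Z_1|\le r/2),&1\le p<2,\\ 1-2\,\mathbb P(\|Z-r\theta_*\|_p<\|Z\|_p),&2\le p<\infty.\end{cases}$$

*The function $\omega$ is continuous and concave, and has an inverse on $[0,1)$. For $\psi_\sigma$ with $p\in\{1,\infty\}$, it equals $1-e^{-r/(2\sigma)}$.*

For $2\le p<\infty$, put

$$s_p=p^{1/q}\sqrt{\Gamma(2-1/p)/\Gamma(1/p)}.$$

**Corollary 1.** *For $1<p<\infty$, the best Lipschitz constant in Theorem 1 is $\kappa M/\sigma$, where*

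$$\kappa=\frac{\Gamma(d/p)}{\Gamma(d/p+1/q)}\,\mathbb E|\langle\theta_*,X\rangle|\le1.$$

*As $d\to\infty$, we have $\kappa\sim(p/d)^{1/q}/\Gamma(1/p)$ for $p<2$, and $\kappa\sim s_p\sqrt{2/(\pi d)}$ for $p\ge2$.*

Corollary 1 is the limit $r\to0$ of Theorem 3. This limiting case can also be deduced from Barthe and Naor (2002).

## 4. Optimal Certified Radius of Mollifier Smoothing

Suppose ownership is declared when the smoothed trigger accuracy exceeds a threshold, and that it currently does so by $\Delta\in(0,1)$. Apply Theorem 3 to the accuracy minus $1/2$. The watermark then survives every attack with $\|\delta\|_p<\omega^{-1}(\Delta)$, and no larger radius can be certified from $\Delta$ alone.

The next three theorems concern the predicted class, as Theorem 1 does. Theorem 4 holds for all radial mollifiers. Theorems 5 and 6 treat the exponential one.

**Theorem 4.** *For every radial mollifier and every $p$, $d$ and $m$,*

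$$\omega^{-1}(m/2)\ \le\ r^*(m)\ \le\ \tfrac12\,\omega^{-1}(m).$$

*For the uniform density on a centered $\ell_p$ ball, the lower bound is an equality. For log-concave $\psi$, including $\psi_\sigma$, the ratio of the two bounds is at most $\frac{\log(1-m)}{2\log(1-m/2)}$. This quantity tends to 1 as $m\to0$ and is less than 2 for $m\le0.9$.*

**Theorem 5.** *Let $\psi=\psi_\sigma$, $\gamma=\min\{1/2,\,1-1/p\}$ and $t=\log\frac1{1-m}$. For all $1\le p\le\infty$, $d\ge1$ and $0<m<1$,*

$$c\,\sigma t\Big(1+\frac{d}{p(1+t)}\Big)^{\gamma}\ \le\ r^*(m)\ \le\ C\,\sigma t\Big(1+\frac{d}{p(1+t)}\Big)^{\gamma}.$$

*If both scores $p_A>p_B>0$ are known, the following radius is also certified:*

$$c\,\sigma\log\frac{p_A}{p_B}\,\Big(1+\frac{d}{p\,(1+\log(1/p_B))}\Big)^{\gamma}.$$

**Theorem 6.** *Let $\psi=\psi_\sigma$, and fix $2\le p<\infty$ and $0<m<1$. As $d\to\infty$,*

$$r^*(m)\ \sim\ \tfrac12\,\omega^{-1}(m)\ \sim\ \frac{\sigma\sqrt d}{s_p}\,\Phi^{-1}\Big(\frac{1+m}2\Big).$$

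## 5. Comparison with Earlier Certificates

All rows below concern the same smooth classifier $f*\psi_\sigma$. The last column evaluates the formulas and is not experimental.

| Argument | Certified radius | $p=3$, $m=0.9$, $d\to\infty$ |
|---|---|---|
| Ren et al. (2023) | $\sigma m/2$ | $0.45\,\sigma$ |
| Likelihood-ratio bound | $\sigma t$ | $2.30\,\sigma$ |
| Best Lipschitz constant (Corollary 1) | $\sigma m/\kappa$ | $0.93\,\sigma\sqrt d$ |
| Theorem 6 | $r^*(m)$ | $1.36\,\sigma\sqrt d$ |

For fixed $1<p<\infty$ and $1\ll t\ll d$, the optimal radius has order $\sigma d^{\gamma}t^{1-\gamma}$. It exceeds each of the first three rows by an unbounded factor.

## 6. Related Work

**Certified watermarks.** Parameter smoothing for watermarks was introduced by Bansal et al. (2022) and extended to $\ell_p$ attacks by Ren et al. (2023). Qi et al. (2026) adapt it to diffusion models.

**Non-Gaussian smoothing.** The exponential mollifier is the noise of the $K$-norm mechanism (Hardt & Talwar, 2010). A shift by $\delta$ changes its density by a factor of at most $e^{\|\delta\|_p/\sigma}$. The argument of Lécuyer et al. (2019) then gives the radii $\sigma t$ and $\frac\sigma2\log(p_A/p_B)$. The endpoint cases $p\in\{1,\infty\}$ and the rotation-invariant case $p=2$ were treated by Teng et al. (2019), Lee et al. (2019), Yang et al. (2020) and Zhang et al. (2020). Hayes (2020) bounds the radius of generalized Gaussian smoothing through divergences. Our lower bounds in Theorems 5 and 6 use the differential method of Yang et al.

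**Geometry of $\ell_p$ balls.** The initial rate of decrease of $\operatorname{vol}(B\cap(B+v))$ is the volume of a hyperplane projection. This link is used by Schmuckenschläger (1992), Yang et al. (2020) and Naor (2021). Barthe and Naor (2002) showed that the largest projection is orthogonal to a coordinate axis for $p\le2$ and to the diagonal for $p\ge2$. The variables $X_i$ and the idea of a Schur ordering come from their work.

Their ordering uses the squares $v_i^2$, and it does not extend to finite shifts. For $p>2$ and fixed Euclidean length, a coordinate shift gives the largest overlap to first order, but at length 2 it gives none. Theorem 2 shows that the ordering by $|v_i|^p$ holds at every length.

## 7. Conclusions

At every budget, the attack that changes a radially smoothed score the most is a coordinate shift for $p<2$ and a diagonal shift for $p\ge2$. This gives the exact form of the continuity bound behind mollifier smoothing. For the exponential mollifier, the optimal certified radius is determined up to universal constants in all regimes, and to leading order for $2\le p<\infty$.

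## References

Bansal, A., et al. Certified neural network watermarks with randomized smoothing. *ICML*, 2022.

Barthe, F. and Naor, A. Hyperplane projections of the unit ball of $\ell_p^n$. *Discrete Comput. Geom.*, 2002.

Cohen, J., Rosenfeld, E., and Kolter, J. Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

Goldstein, L. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 2010.

Hardt, M. and Talwar, K. On the geometry of differential privacy. *STOC*, 2010.

Hayes, J. Extensions and limitations of randomized smoothing for robustness guarantees. arXiv:2006.04208, 2020.

Lécuyer, M., et al. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.

Lee, G.-H., et al. Tight certificates of adversarial robustness for randomly smoothed classifiers. *NeurIPS*, 2019.

Naor, A. Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523, 2021.

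Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

Qi, L., et al. Cert-LAS: Toward certified model ownership verification for text-to-image diffusion models via layer-adaptive smoothing. arXiv:2605.29809, 2026.

Ren, J., Zhou, Y., Jin, J., Lyu, L., and Yan, D. Dimension-independent certified neural network watermarks via mollifier smoothing. *ICML*, 2023.

Schechtman, G. and Zinn, J. On the volume of the intersection of two $L_p^n$ balls. *Proc. Amer. Math. Soc.*, 1990.

Schmuckenschläger, M. The distribution function of the convolution square of a convex symmetric body in $\mathbb R^n$. *Israel J. Math.*, 1992.

Teng, J., Lee, G.-H., and Yuan, Y. $\ell_1$ adversarial robustness certificates: a randomized smoothing approach. OpenReview, 2019.

Yang, G., et al. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

Zhang, D., et al. Black-box certification with randomized smoothing: a functional optimization based framework. *NeurIPS*, 2020.

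## A. Appendix

### A.1. Proofs of the Theorems

By scaling, we take $\sigma=1$ whenever $\psi=\psi_\sigma$.

#### Proof of Theorem 2

The case $d=1$ is trivial, so let $d\ge2$. For $p=\infty$ the overlap is $\prod_i(2-|v_i|)_+$, and the claim is immediate. The case $p=1$ follows from Case 1 by letting $p\downarrow1$.

**Case 1: $1<p<2$.** Fix $\theta$ with $\|\theta\|_p=1$. For $y\in\theta^\perp$ let $V_y(\tau)=\|y+\tau\theta\|_p^p$. Let $\ell_y(s)$ be half the length of the interval $\{\tau:V_y(\tau)\le s\}$, or 0 if that set is empty. Note that $\ell_y(1)\le1$.

*Step 1: growth of chords.* Since $|x|^{p-2}$ decreases with $|x|$, for $a<b$ we have

$$b^{\langle p-1\rangle}-a^{\langle p-1\rangle}=(p-1)\int_a^b|x|^{p-2}dx\le2\Big(\frac{b-a}2\Big)^{p-1}.$$

Let $s>\min V_y$, write $\{V_y\le s\}=[\alpha,\beta]$, and put $\ell=\ell_y(s)$. Applying the inequality in each coordinate gives

$$V_y'(\beta)-V_y'(\alpha)\le2p\sum_i|\theta_i|\,(\ell|\theta_i|)^{p-1}=2p\,\ell^{p-1}.$$

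The endpoints are differentiable in $s$, because $V_y'(\alpha)<0<V_y'(\beta)$. The arithmetic–harmonic mean inequality yields

$$\ell_y'(s)=\frac12\Big(\frac1{V_y'(\beta)}+\frac1{|V_y'(\alpha)|}\Big)\ge\frac2{V_y'(\beta)-V_y'(\alpha)}\ge\frac1{p\,\ell^{p-1}}.$$

So $\ell_y(s)^p-s$ is nondecreasing for $s>\min V_y$.

*Step 2: distribution of chords.* For $0<\tau<1$ put

$$P(\tau)=\operatorname{vol}_{d-1}\{y:\ell_y(1)>\tau\},\qquad P_0(\tau)=(1-\tau^p)^{(d-1)/p}.$$

Given $\tau<\tau'<1$, define $\lambda>1$ by $\lambda^p=(1-\tau^p)/(1-\tau'^p)$. If $\ell_y(1)>\tau$, Step 1 gives

$$\ell_y(\lambda^p)^p>\tau^p+\lambda^p-1=(\lambda\tau')^p.$$

By homogeneity this says $\ell_{y/\lambda}(1)>\tau'$. Hence $P(\tau)\le\lambda^{d-1}P(\tau')$, which means that $P/P_0$ is nondecreasing.

*Step 3: the overlap.* For $0\le r\le1$, Fubini's theorem gives

$$\operatorname{vol}(B\cap(B+2r\theta))=2\|\theta\|_2\int(\ell_y(1)-r)_+\,dy=2\|\theta\|_2\int_r^1P .$$

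Step 2 implies $\int_r^1P\int_0^rP_0\ge\int_r^1P_0\int_0^rP$. Therefore

$$\frac{\operatorname{vol}(B\cap(B+2r\theta))}{\operatorname{vol}B}=\frac{\int_r^1P}{\int_0^1P}\ge\frac{\int_r^1P_0}{\int_0^1P_0}.$$

For $\theta=\theta_*$, the function $P$ is proportional to $P_0$, so equality holds. For $r>1$ all overlaps vanish.

**Case 2: $2\le p<\infty$.** Let $\psi(x)=h(\|x\|_p^p)$, where $h\ge0$ is nonincreasing, $C^1$ and compactly supported on $[0,\infty)$. We show that

$$\widetilde T(v)=\int(\psi(x-v)-\psi(x+v))_+\,dx$$

is Schur-concave in $u=(|v_i|^p)_i$. Letting $h\to\mathbf 1_{[0,1]}$ then gives the Schur-convexity of the overlap. The inequality follows, because every $u$ majorizes the constant vector with the same sum. By symmetry and continuity, we may assume that all $v_i>0$.

*Step 1: coordinates that flatten the bisector.* Put

$$A(z)=\tfrac12(|z+1|^p+|z-1|^p),\qquad D(z)=\tfrac12(|z+1|^p-|z-1|^p).$$

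The derivative $D'(z)=\frac{p(p-1)}2\int_{z-1}^{z+1}|x|^{p-2}dx$ is positive, even and nondecreasing in $|z|$. So $D$ is an odd increasing bijection of $\mathbb R$, and $\rho=(D^{-1})'$ is positive, even and nonincreasing in $|\xi|$.

The function $a=A\circ D^{-1}$ is even and convex. To see convexity, put $\alpha=(z+1)^{\langle p-1\rangle}$ and $\beta=(z-1)^{\langle p-1\rangle}$. Then $a'(D(z))=(\alpha+\beta)/(\alpha-\beta)$, whose derivative in $z$ is

$$4(p-1)|z^2-1|^{p-2}/(\alpha-\beta)^2\ge0.$$

In the coordinates $\xi_j=D(x_j/v_j)$,

$$\|x\pm v\|_p^p=\sum_ju_j\,a(\xi_j)\pm\sum_ju_j\xi_j .$$

Thus the bisector $\{\|x+v\|_p=\|x-v\|_p\}$ becomes the hyperplane $\Pi=\{\sum_ju_j\xi_j=0\}$.

*Step 2: the gradient.* Let $H_v=\{x:\|x+v\|_p>\|x-v\|_p\}$ and

$$F(v',v)=\int_{H_v}[\psi(x-v')-\psi(x+v')]\,dx.$$

We have $F(v',v)\le\widetilde T(v')$, with equality when $v'=v$. Hence

$$F(v',v)-F(v,v)\le\widetilde T(v')-\widetilde T(v)\le F(v',v')-F(v,v').$$

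The gradient of $F$ in its first argument is jointly continuous, by dominated convergence and because bisectors are null sets. So $\widetilde T$ is $C^1$, and

$$\partial_{v_i}\widetilde T=-\int_{H_v}[\partial_i\psi(x-v)+\partial_i\psi(x+v)]\,dx=2\int_{\mathbb R^{d-1}}\psi(x^*-v)\prod_{j\ne i}dx_j .$$

Here $x^*$ is the unique point of the bisector with the given coordinates $x_j$, $j\ne i$.

We now change variables. We have $dx_j=v_j\rho(\xi_j)d\xi_j$ and $\partial_{u_i}=\frac{v_i}{pu_i}\partial_{v_i}$. On $\Pi$, with surface measure $dS$, we have $\prod_{j\ne i}d\xi_j=(u_i/\|u\|_2)\,dS$. This gives

$$\partial_{u_i}\widetilde T=\frac{2\prod_jv_j}{p\|u\|_2}\int_\Pi\frac1{\rho(\xi_i)}\;h\Big(\sum_ju_ja(\xi_j)\Big)\prod_j\rho(\xi_j)\,dS. \tag{1}$$

Only the factor $1/\rho(\xi_i)$ depends on $i$.

*Step 3: exchanging two coordinates.* Since $\widetilde T$ is symmetric, the Schur–Ostrowski criterion reduces our claim to showing that $u_1\ge u_2$ implies $\partial_{u_1}\widetilde T\le\partial_{u_2}\widetilde T$. If $d=2$, then $|\xi_1|\le|\xi_2|$ on $\Pi$, and this follows from (1).

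For $d\ge3$ define

$$K(x,s)=\int_{\{\sum_{j\ge3}u_j\xi_j=-x\}}h\Big(s+\sum_{j\ge3}u_ja(\xi_j)\Big)\prod_{j\ge3}\rho(\xi_j)\,dS,$$

where the integral is a point evaluation if $d=3$. The function $K$ is nonincreasing in $s$.

It is also even in $x$ and nonincreasing in $|x|$. Indeed, every factor of the integrand has symmetric convex superlevel sets in $\mathbb R^{d-2}$, and those of the first factor are bounded. The integrand is therefore a positive mixture of indicators of bounded symmetric convex sets, and Lemma 1(1) applies to each.

Put $L(\xi_1,\xi_2)=K\big(u_1\xi_1+u_2\xi_2,\ u_1a(\xi_1)+u_2a(\xi_2)\big)$. By (1), Fubini's theorem and symmetrization, $\partial_{u_1}\widetilde T-\partial_{u_2}\widetilde T$ is a positive multiple of

$$\iint\big(\rho(\xi_2)-\rho(\xi_1)\big)\big(L(\xi_1,\xi_2)-L(\xi_2,\xi_1)\big)\,d\xi_1d\xi_2 . \tag{2}$$

The integrand is symmetric, so consider $|\xi_1|\ge|\xi_2|$. Its first factor is then nonnegative. Moreover,

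$$(u_1\xi_1+u_2\xi_2)^2-(u_1\xi_2+u_2\xi_1)^2=(u_1^2-u_2^2)(\xi_1^2-\xi_2^2)\ge0$$

and $(u_1-u_2)(a(\xi_1)-a(\xi_2))\ge0$. The two monotonicity properties of $K$ give $L(\xi_1,\xi_2)\le L(\xi_2,\xi_1)$. Hence (2) is nonpositive. ∎

#### Proof of Theorem 3

Up to null sets, each level set $E_s=\{\psi>s\}$ with $s>0$ is a centered $\ell_p$ ball or is empty. Also,

$$1-T(v)=\int_0^\infty\operatorname{vol}(E_s\cap(E_s+v))\,ds. \tag{3}$$

Theorem 2 gives $T(v)\le\omega(\|v\|_p)$.

A chord parallel to $\theta_*$, of parameter length $l$, contributes $(l-r)_+$ to the overlap at shift $r\theta_*$. So $\omega$ is nondecreasing and concave. It is continuous, vanishes at 0 and tends to 1. It is therefore strictly increasing as long as it is below 1.

Next, $|g(w+\delta)-g(w)|\le2M\,T(\delta)$, with equality for

$$f(x)=M\operatorname{sgn}\big(\psi(w+\delta-x)-\psi(w-x)\big).$$

This proves the formula for the maximum.

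The density $\psi(x-v)$ is at least $\psi(x)$ where $\|x-v\|_p<\|x\|_p$, and at most $\psi(x)$ elsewhere. For a coordinate shift of length $r$, this gives $T=\mathbb P(|Z_1|\le r/2)$. For $1<p<\infty$ and $v\ne0$ the bisector is null, and the reflection $x\mapsto v-x$ gives

$$1-T(v)=2\,\mathbb P(\|Z-v\|_p<\|Z\|_p). \tag{4}$$

Finally, let $\psi=\psi_1$. For $p=1$, the coordinate $Z_1$ is a standard Laplace variable. For $p=\infty$, equation (3) gives $1-\omega(r)=\frac1{d!}\int_{r/2}^\infty(b-r/2)^de^{-b}\,db$. In both cases $\omega(r)=1-e^{-r/2}$. ∎

#### Proof of Corollary 1

For $\|\theta\|_p=1$, let $\zeta_\theta$ be the derivative of $\|\cdot\|_p$ at $Z$ in direction $\theta$. It exists almost surely and satisfies $|\zeta_\theta|\le1$. For $1<p<\infty$, Lemma 1(2) gives

$$\langle\theta,X\rangle=N^{1/q}\zeta_\theta,\qquad N\text{ independent of }\zeta_\theta. \tag{5}$$

Since $\omega$ is concave and $\psi_1\in W^{1,1}$, the best Lipschitz constant is $2M\omega'(0)=M\,\mathbb E|\zeta_{\theta_*}|$. The formula for $\kappa$ follows from (5) and $\mathbb EN^{1/q}=\Gamma(d/p+1/q)/\Gamma(d/p)$.

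For the asymptotics, use $\mathbb EN^{1/q}\sim(d/p)^{1/q}$. When $p<2$, combine this with $\mathbb E|X_1|=1/\Gamma(1/p)$. When $p\ge2$, combine it with $\mathbb EX_1^2=\Gamma(2-1/p)/\Gamma(1/p)$ and Lemma 1(3). ∎

#### Proof of Theorem 4

The difference of two base scores is a function $k$ with values in $[-1,1]$. Conversely, every such measurable $k$ arises from the binary classifier $(\frac{1+k}2,\frac{1-k}2)$.

By Theorem 3, erasing a margin $m$ requires $2\omega(\|\delta\|_p)\ge m$. This is the lower bound.

For the upper bound, take $v=\frac12\omega^{-1}(m)\theta_*$ and $k(x)=\operatorname{sgn}(\psi(x-v)-\psi(x+v))$. Since $k$ is odd, $(k*\psi)(v)=T(2v)=m$ and $(k*\psi)(0)=0$.

Now let $\psi$ be uniform on a ball $E$, and take $v=\omega^{-1}(m/2)\theta_*$. Let $k$ equal $1$ on $E\setminus(E+v)$, equal $m/(2-m)$ on $E\cap(E+v)$, and equal $-1$ elsewhere. Then $(k*\psi)(0)=m$ and $(k*\psi)(v)=0$, so the lower bound is attained.

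If $\psi$ is log-concave, so is $(x,r)\mapsto\min\{\psi(x),\psi(x-r\theta_*)\}$. By Lemma 1(1), $-\log(1-\omega)$ is convex. Hence

$$Q(t)=\omega^{-1}(1-e^{-t})\ \text{ is concave, with }Q(0)=0. \tag{6}$$

So $Q(t)/t$ is nonincreasing, which gives the bound on the ratio. That bound is below 2 exactly when $1-m-(1-m/2)^4>0$. This concave function vanishes at $0$ and is positive at $0.9$, so it is positive on $(0,0.9]$. ∎

#### Proof of Theorem 5

*The differential method.* For scalar $f$ with values in $[0,1]$, the function $g=f*\psi_1$ is $C^1$, and

$$\partial_\theta g(w)=\mathbb E[f(w+Z)\,\zeta_\theta]. \tag{7}$$

Suppose that $|\partial_\theta g|\le J(g)$ for all such $f$ and all unit $\theta$, where $J$ is positive and continuous on $(0,1)$. If a rival class $j$ catches up with the top class $A$, the smoothing of $(1-f_A+f_j)/2$ rises from at most $(1-m)/2$ to at least $1/2$. Integrating along the attack gives

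$$r^*(m)\ge\int_{(1-m)/2}^{1/2}\frac{dx}{J(x)}. \tag{8}$$

Since $|\zeta_\theta|\le1$, we may always take $J(x)=x$, so $r^*(m)\ge t$. For $p\in\{1,\infty\}$, Theorems 3 and 4 give the matching bound $r^*(m)\le t$. Except in Step 2, we now assume $1<p<\infty$. Put $n=d/p$.

*Step 1: moments of $\zeta_\theta$.* We claim that for all real $k\ge1$,

$$\|\zeta_\theta\|_{L^k}\le C(1+n/k)^{-\gamma}. \tag{9}$$

For $k\ge n$ this follows from $|\zeta_\theta|\le1$. So assume $1\le k\le n$.

Young's inequality gives $|sX_1|\le(2|s|)^p/p+|Y_1|^p/2$, and $\mathbb Ee^{|Y_1|^p/2}=2^{1/p}$. Thus, for $2|s|\ge1$,

$$\mathbb Ee^{|sX_1|}\le\exp\big(2(2|s|)^p/p\big).$$

For $2|s|\le1$, symmetry and the case $s=1/2$ give

$$\mathbb Ee^{sX_1}\le1+4s^2\,\mathbb E\big(\cosh(X_1/2)-1\big)\le1+4s^2(e^{2/p}-1)\le\exp\big(7(2s)^2/p\big).$$

By independence, for $s>0$,

$$\log\mathbb Ee^{s\langle\theta,X\rangle}\le\frac7p\cdot\begin{cases}(2s)^p,&p<2,\\(2s)^2d^{1-2/p}+(2s)^p,&p\ge2.\end{cases}$$

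Choose $2s=d^{1/p}(k/n)^{1-\gamma}$. In both cases the right side is at most $14k$. From $|x|^k\le(k/s)^ke^{s|x|}$ and $d\ge n$ we obtain

$$\|\langle\theta,X\rangle\|_{L^k}\le Ck/s\le Cn^{1/q}(k/n)^\gamma .$$

Log-convexity of $\Gamma$ gives $\mathbb EN^{1/q}\ge n(n+1/q)^{-1/p}\ge n^{1/q}/2$. Now (9) follows from (5).

*Step 2: the certificates.* Bound (9) also holds trivially for $p\in\{1,\infty\}$. Apply Hölder's inequality to (7), with $k=1+\log(1/g)$. Since $g^{-1/k}\le e$,

$$|\partial_\theta g|\le g^{1-1/k}\|\zeta_\theta\|_{L^k}\le Cg\Big(1+\frac n{1+\log(1/g)}\Big)^{-\gamma}. \tag{10}$$

On the range of integration in (8), $1+\log(1/x)\le2(1+t)$. This proves the lower bound on $r^*(m)$.

For the two-score certificate, a change of prediction forces the top score down to $\sqrt{p_Ap_B}$ or a rival score up to that value. In either case the logarithm of a score crosses an interval of length $\frac12\log(p_A/p_B)$ inside $[\log p_B,0]$. Applying (10) on that interval gives the stated radius.

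*Step 3: the upper bound for $1\le t\le\bar n$, where $\bar n=\max\{1,n\}\le d$.* We show that the function $Q$ in (6) satisfies

$$Q(t)\le C\bar n^\gamma t^{1-\gamma}. \tag{11}$$

Put $\Lambda=\|Y\|_p/R$. By (4) and Lemma 1(2),

$$1-\omega(r)=2\,\mathbb P\big(\|Y-\Lambda r\theta_*\|_p<\|Y\|_p\big). \tag{12}$$

By convexity of the norm, the event $\{\|Y-\lambda\theta_*\|_p<\|Y\|_p\}$ shrinks as $\lambda>0$ grows.

Let $\lambda_0=10^{-4}d^{-1/q}$. We have $\mathbb P(R>100d)\le2^de^{-50d}$. Using $\Gamma(n+1)\ge(n/e)^n$ and $ep\le e^p$, we also have

$$\mathbb P(N<100^{-p}d)\le\frac{(100^{-p}d)^n}{\Gamma(n+1)}\le(e/100)^d.$$

Hence $2\,\mathbb P(\Lambda<\lambda_0)\le\frac12e^{-d}\le\frac12e^{-t}$. To prove $Q(t)\le r$, it therefore suffices to show

$$2\,\mathbb P\big(\|Y-\lambda_0r\theta_*\|_p<\|Y\|_p\big)\le e^{-2t}. \tag{13}$$

If $p<2$, the left side is $\mathbb P(|Y_1|>\lambda_0r/2)\le e^{-(\lambda_0r/2)^p}$, because $\mathrm{Gamma}(1/p)$ is stochastically dominated by $\mathrm{Gamma}(1)$. Take $r=2(2t)^{1/p}/\lambda_0$. Since $d\le2\bar n$, this proves (11).

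If $p\ge2$, let $\mu$ be the density of $Y_1$, and put $H(\nu)=\int\sqrt{\mu(y)\mu(y-\nu)}\,dy$. Apply (4) to the density of $Y$ and use $\min\{a,b\}\le\sqrt{ab}$. This bounds the left side of (13) by $H(\lambda_0rd^{-1/p})^d$.

For $0<\nu\le1$, put $a=\mathbb P(Y_1>1)$ and $b=\mathbb P(1-\nu<Y_1\le1)$. Then $a\le1/p$ and $\nu/(2e)\le b\le\nu$. The triangle inequality in $L^2(1,\infty)$ gives

$$2(1-H(\nu))\ge(\sqrt{a+b}-\sqrt a)^2\ge\frac{b^2}{4(a+b)}\ge\frac{c\,\nu^2}{1/p+\nu}.$$

Take $\nu_0=\sqrt{t\bar n}/d$. Both $\nu_0$ and $1/p$ are at most $\bar n/d\le1$, so $H(\nu_0)^d\le e^{-ct}$. By Lemma 1(1), $H$ is log-concave, and $H(0)=1$. Hence $H(C\nu_0)^d\le e^{-2t}$ for a large enough $C$. So (13) holds for some $r\le C\sqrt{t\bar n}$, which proves (11).

*Step 4: other values of $t$.* For $t\ge\bar n$, (6) and (11) give $Q(t)\le(t/\bar n)Q(\bar n)\le Ct$. For $t\le1$, convexity of $\omega^{-1}$ gives

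$$Q(t)\le\frac{1-e^{-t}}{1-e^{-1}}\,Q(1)\le Ct\,\bar n^\gamma.$$

In all three ranges, $Q(t)\le Ct(1+n/(1+t))^\gamma$. Theorem 4 gives $r^*(m)\le Q(t)/2$. ∎

#### Proof of Theorem 6

*Lower bound.* For $\|\theta\|_p=1$ put

$$b=d^{1/p-1/2}\theta,\qquad S=\frac{\langle b,X\rangle}{(\mathbb EX_1^2)^{1/2}},\qquad c_d=\frac{d^{1/2-1/p}(\mathbb EX_1^2)^{1/2}}{\mathbb EN^{1/q}}\sim\frac{s_p}{\sqrt d}.$$

Then $\|b\|_2\le1$ and $\|b\|_\infty\le d^{1/p-1/2}$. Let $G$ be standard normal. The Wasserstein-1 distance between $S$ and $\|b\|_2G$ is at most some $\eta_d\to0$, uniformly in $\theta$. For $p>2$ this follows from Lemma 1(3), and for $p=2$ the distance is zero.

By (5), $\zeta_\theta/c_d=\mathbb E[S\mid\zeta_\theta]$. Jensen's inequality then gives, for every real $\tau$,

$$\mathbb E(\zeta_\theta/c_d-\tau)_+\le\mathbb E(S-\tau)_+\le\mathbb E(G-\tau)_++\eta_d .$$

For $0\le f\le1$, equation (7) therefore yields

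$$\partial_\theta g/c_d\le\tau g+\mathbb E(G-\tau)_++\eta_d.$$

At $\tau=-\Phi^{-1}(g)$ the right side equals $\varphi(\Phi^{-1}(g))+\eta_d$. The same bound holds for $-\theta$. By (8),

$$r^*(m)\ge\frac1{c_d}\int_{(1-m)/2}^{1/2}\frac{dx}{\varphi(\Phi^{-1}(x))+\eta_d}\sim\frac{\sqrt d}{s_p}\,\Phi^{-1}\Big(\frac{1+m}2\Big).$$

*Upper bound.* Put $I=p^2\,\mathbb EX_1^2=p(p-1)\,\mathbb E|Y_1|^{p-2}$. For fixed $\nu>0$, Taylor's formula and dominated convergence give

$$\sum_i\Big(\Big|Y_i-\frac\nu{\sqrt d}\Big|^p-|Y_i|^p\Big)=-\frac{p\nu}{\sqrt d}\sum_iX_i+\frac{p(p-1)\nu^2}{2d}\sum_i|Y_i|^{p-2}+o_{L^1}(1).$$

This converges in law to $\mathcal N(\nu^2I/2,\ \nu^2I)$. The probability that it is negative tends to $\Phi(-\nu\sqrt I/2)$.

In (12), take $r=x\sqrt d$ with $x>0$ fixed. Each coordinate of $\Lambda r\theta_*$ equals $\nu_d/\sqrt d$, where $\nu_d\to xp^{-1/p}$ in probability. The events in (12) are monotone in the shift, so we may sandwich $\nu_d$ between fixed values. Since $p^{-1/p}\sqrt I=s_p$, we get

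$$\omega(x\sqrt d)\to2\Phi(xs_p/2)-1 .$$

Thus $\frac12\omega^{-1}(m)\sim\frac{\sqrt d}{s_p}\Phi^{-1}(\frac{1+m}2)$, and the upper bound of Theorem 4 completes the proof. ∎

### A.2. Limitations

Optimality here refers to the certificate for a given mollifier. We do not claim that the exponential mollifier is the best choice of noise. Its mean $\ell_p$ norm is $\sigma d$, and for fixed finite $p$, Gaussian noise of that size certifies a radius with the same power of $d$. Our results are thus consistent with the known limits of smoothing (Yang et al., 2020).

Theorem 3 is exact in all cases. For the exponential mollifier with $1<p<2$, however, the leading constant of $r^*(m)$ at a fixed margin is not determined here. It lies between the bounds of Theorem 4.
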